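# THE LARGEST HANDICAP OF A REGULARIZED $P_0$ PAIR OF GIVEN ORDER AND NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M,N$ be $n\times n$ matrices such that $A=N^{-1}M$ is a $P_0$-matrix of spectral norm at most one. For every $n$ and every $\varepsilon>0$, we find the least $\tau$ for which all the regularized pairs $(M+\varepsilon N,N)$ are $P(\tau,\alpha,\beta)$ pairs with $\beta<2$. For $n\ge3$ and $\varepsilon\le1/\sqrt2$ it equals $\frac14\varepsilon^{2-2n}-1$, and a nilpotent Jordan block is extremal in every case. The proof rests on a structure theorem: on any given vector, the sign reversals produced by a $P_0$-matrix can be reproduced by a permuted strictly triangular matrix of no larger norm. We also obtain the best uniform $\alpha$ at the exponent $\beta=2$ and sharp sensitivity bounds, and we show that the handicap of each individual regularized pair grows like an integer power of $1/\varepsilon$.

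**Mathematical subject classification:** Primary: 90C33; Secondary: 15A60.

**Key words:** complementarity problem; $P(\tau,\alpha,\beta)$ pair; $P_0$-matrix; handicap; regularization.

## 1. Introduction

Given $n\times n$ matrices $M,N$ and $q\in R^n$, the horizontal linear complementarity problem (HLCP) asks for $x,y\ge0$ with $Mx-Ny+q=0$ and $x^Ty=0$. Following an idea of Zhao and Isac [2], Wang and Jiang [1] proved convergence of a homotopy method for strictly feasible problems in which $N$ is invertible and

$$
\sum_{i=1}^n h_\tau(u_iv_i)\ge-\alpha\|u\|^\beta\quad\text{whenever } Mu=Nv. \tag{1}
$$

Here $h_\tau(c)=c+\tau\max\{c,0\}$ and $0\le\beta<1$.

For a matrix $B$, let $\tau(B)$ be the least $\tau\ge0$ such that $\sum_i h_\tau(u_i(Bu)_i)\ge0$ for all $u$. If such a $\tau$ exists, $B$ is a $P_*$-matrix and $\tau(B)/4$ is its *handicap*. By homogeneity, (1) with $\beta\ne2$ says exactly that $\tau(N^{-1}M)\le\tau$.

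Suppose that $A=N^{-1}M$ is only a $P_0$-matrix. Then (1) may fail, and there are two ways to restore it. One can replace $M$ by $M+\varepsilon N$, or one can allow $\beta=2$. This paper determines the constants that each way requires.

The handicap enters the interior point bounds of Kojima et al. [3]. Väliaho showed that it is finite exactly for sufficient matrices [4], and gave a formula for it in order two [5]. De Klerk and E.-Nagy [6] found matrices with exponentially large handicap. E.-Nagy and Végh [7] bounded it exponentially in the encoding length and studied its reduction by diagonal rescaling. Ma, Végh and Vladu [8] expressed it through an operator norm, improved the dependence of the iteration bound on it, and proved that it is hard to approximate even for triangular matrices. To our knowledge, no sharp bound in terms of $n$, $\|A\|$ and $\varepsilon$ has been given for $n\ge3$.

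Put $K_n(\varepsilon)=1$ for $\varepsilon\ge\cos\frac{\pi}{n+1}$. For $0<\varepsilon<\cos\frac{\pi}{n+1}$, put

$$
K_n(\varepsilon)=\left(\frac{\sin k\theta}{\sin (k+1)\theta}\right)^2\varepsilon^{-2(n-2k)},\qquad \theta=\arccos\varepsilon,\quad k=\left\lfloor\frac{\pi}{2\theta}\right\rfloor. \tag{2}
$$

Our main result, Theorem 3.6, is that

$$
\max\{1+\tau(A+\varepsilon E):\ A\text{ a }P_0\text{-matrix of order }n,\ \|A\|\le1\}=K_n(\varepsilon),
$$

where $E$ is the identity matrix.

The proof starts from a quantitative form of the sign reversal theorem of Fiedler and Pták [9]. It implies that a whole family of inequalities holds for all $P_0$-matrices of norm at most one as soon as it holds for permuted Jordan blocks. One member of the family is

$$
u^TAu\ge-\cos\tfrac{\pi}{n+1}\,\|A\|\,\|u\|^2 .
$$

Haagerup and de la Harpe [11] obtained this constant for nilpotent operators, and Kellogg [12] proved a related restriction on the eigenvalues of $P_0$-matrices.

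Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm, and $L=\{1,\dots,n\}$. We write $B_{S,T}$ for the submatrix with rows $S$ and columns $T$, and $c_+=\max\{c,0\}$. The nilpotent Jordan block $J=J_n$ is given by $(Jt)_j=t_{j-1}$, where $t_0=0$.

Section 2 collects the definitions and the known results that we use. Section 3 proves the structure theorem and the sharp constants, treats individual pairs, and ends with examples.

## 2. Preliminaries and Definitions

A square matrix is a $P_0$-matrix ($P$-matrix) if all its principal minors are nonnegative (positive). We use four known results.

**Lemma 2.1.** (see [9,10]) *A matrix $B$ is a $P_0$-matrix if and only if every $z\ne0$ has an index $j$ with $z_j\ne0$ and $z_j(Bz)_j\ge0$. In that case, for every positive diagonal $D$, the matrix $B+D$ is a $P$-matrix, and every linear complementarity problem with matrix $B+D$ has exactly one solution.*

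**Lemma 2.2.** (see [13]) *Let $x,y\in R^m$. There is a lower triangular $T$ with $\|T\|\le1$ and $Tx=y$ if and only if $\sum_{i\le j}y_i^2\le\sum_{i\le j}x_i^2$ for all $j$.*

**Lemma 2.3.** (see [8, Theorem 1.1]) *If $B$ is a $P_*$-matrix, then*

$$
\sup_D\|(E+DBD)^{-1}\|^2=\frac{(2+\tau(B))^2}{4(1+\tau(B))},
$$

*where $D$ ranges over the positive diagonal matrices.*

**Lemma 2.4.** (see [14]) *For a subspace $U$ and a closed orthant $O$ of $R^m$, there is a constant $c$ such that $\operatorname{dist}(z,U\cap O)\le c\operatorname{dist}(z,O)$ for all $z\in U$.*

Of these, only Lemma 2.1 is needed for the main result.

**Definition 2.5.** Let $\tau\ge0$, $\alpha>0$ and $\beta\ge0$. We call $(M,N)$ a $P(\tau,\alpha,\beta)$ pair if (1) holds. This is the definition of [1] without the restriction $\beta<1$.

**Definition 2.6.** (see [10]) A matrix $A$ is *column sufficient* if $u_i(Au)_i\le0$ for all $i$ implies $u_i(Au)_i=0$ for all $i$.

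**Definition 2.7.** The *reversed part* of $Au$ is the vector $w$ with $w_i=(Au)_i$ if $u_i(Au)_i<0$, and $w_i=0$ otherwise.

**Lemma 2.8.** *Let $N$ be invertible and $\beta\ne2$. Then $(M,N)$ is a $P(\tau,\alpha,\beta)$ pair if and only if $\tau(N^{-1}M)\le\tau$.*

*Proof.* Apply (1) to $(\lambda u,\lambda v)$ with $\lambda>0$ and divide by $\lambda^2$. The right-hand side becomes $-\alpha\lambda^{\beta-2}\|u\|^\beta$, which tends to zero as $\lambda\to\infty$ or as $\lambda\to0$. The converse is immediate. □

We refer to the following assumptions.

**A1** $N$ is invertible and $A=N^{-1}M$ is a $P_0$-matrix. We then call $(M,N)$ a $P_0$ pair.

**A2** $\|A\|\le1$.

**Remark 2.9.** A2 is a normalization. Since $\tau(\lambda B)=\tau(B)$ for $\lambda>0$, the bound for a general $A\neq0$ is obtained by replacing $\varepsilon$ with $\varepsilon/\|A\|$.

## 3. Main Results

**Lemma 3.1.** *Let $B$ be a $P_0$-matrix of order $m$, let $a,b\in R^m$ be positive, and let $\eta\in R$ satisfy*

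$$
\|b+Bz\|^2\le\|a-z\|^2+\eta\quad\text{for all } z\in R^m. \tag{3}
$$

*Then for every nonempty index set $S$,*

$$
\min_{j\in S}b_j^2\le\eta+\sum_{i\notin S}(a_i^2-b_i^2)_+ .
$$

*Proof.* Put $\lambda_i=\max\{a_i/b_i,\,b_i/a_i\}\ge1$. Choose $z$ with

$$
z_i=a_i\quad(i\in S),\qquad (Bz)_i=-\lambda_iz_i\quad(i\notin S).
$$

This is possible by Lemma 2.1, because the matrix of the system for the unknowns $z_i$, $i\notin S$, is a $P_0$-matrix plus a positive diagonal matrix.

For $i\notin S$ we have

$$
(a_i-z_i)^2-(b_i-\lambda_iz_i)^2=
\begin{cases}
(1-\lambda_i^2)(a_i-z_i)^2, & b_i\ge a_i,\\
a_i^2-b_i^2+(1-\lambda_i^2)z_i^2, & b_i<a_i.
\end{cases}
$$

In both cases this is at most $(a_i^2-b_i^2)_+$. Hence (3) gives

$$
\sum_{j\in S}\big(b_j+(Bz)_j\big)^2\le\eta+\sum_{i\notin S}(a_i^2-b_i^2)_+ .
$$

By Lemma 2.1, some $j$ has $z_j\ne0$ and $z_j(Bz)_j\ge0$. This index lies in $S$, since $z_i(Bz)_i=-\lambda_iz_i^2$ outside $S$. Thus $(Bz)_j\ge0$, and the left-hand side is at least $b_j^2$. □

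We apply the lemma twice, once to a matrix and once to its transpose. The ordering used in the proof has the form of Johnson's scheduling rule [15].

**Theorem 3.2.** *Suppose that A1 and A2 hold. Let $u\in R^n$ and let $w$ be the reversed part of $Au$. Then the indices can be renumbered so that*

$$
\sum_{i\le j}w_i^2\le\sum_{i<j}u_i^2\qquad\text{for all } j\in L. \tag{4}
$$

*Proof.* After conjugating $A$ by a diagonal sign matrix, we may assume $u\ge0$. Let $I=\{i: w_i\ne0\}$, and split it into

$$
I_1=\{i\in I:|w_i|<u_i\},\qquad I_2=I\setminus I_1 .
$$

Number the indices outside $I$ first, then $I_1$ in increasing order of $|w_i|$, and then $I_2$ in decreasing order of $u_i$. For $j\notin I$ the left-hand side of (4) is zero, so we may assume $I\neq\emptyset$.

Put

$$
a=u_I,\quad b=-w_I,\quad u'=u_{L\setminus I},\quad B=A_{I,I},\quad C=A_{I,L\setminus I},\quad \eta=\|u'\|^2 .
$$

Then $a,b>0$, $Ba+Cu'=-b$, and the matrix $(B\ \ C)$ has norm at most one. Since $b+Bz=-B(a-z)-Cu'$, condition (3) holds.

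For $j\in I_1$, apply Lemma 3.1 with $S=\{i\in I_1:i\ge j\}$. We obtain

$$
w_j^2\le\eta+\sum_{i\in I_1,\ i<j}(u_i^2-w_i^2)=\sum_{i<j}(u_i^2-w_i^2),
$$

which is (4).

Next, for every $z$,

$$
\begin{aligned}
\|a+B^Tz\|^2&=\|a\|^2-2z^Tb-2z^TCu'+\|B^Tz\|^2\\
&\le\|a\|^2-2z^Tb+\eta+\|C^Tz\|^2+\|B^Tz\|^2\\
&\le\|b-z\|^2+\eta',
\end{aligned}
$$

where $\eta'=\eta+\|a\|^2-\|b\|^2=\sum_{i\in L}(u_i^2-w_i^2)$. So Lemma 3.1 also applies to $B^T$ and $\eta'$, with $a$ and $b$ interchanged. For $j\in I_2$, take $S=\{i\in I_2:i\le j\}$. We obtain

$$
u_j^2\le\eta'+\sum_{i>j}(w_i^2-u_i^2)=\sum_{i\le j}(u_i^2-w_i^2),
$$

which is again (4). □

**Corollary 3.3.** *Let $A$ be a $P_0$-matrix and $u\in R^n$. There is a matrix $T$, permutation similar to a strictly triangular matrix, such that $\|T\|\le\|A\|$ and $Tu$ is the reversed part of $Au$.*

*Proof.* We may assume $\|A\|=1$. In the numbering of (4) we have $w_1=0$. Apply Lemma 2.2 to $(u_1,\dots,u_{n-1})$ and $(w_2,\dots,w_n)$, and add a zero first row and a zero last column. □

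Such a matrix $T$ is itself a $P_0$-matrix. Thus (4), together with the sign condition in Definition 2.7, describes exactly the reversed parts that can occur under A1 and A2.

We now reduce inequalities for $P_0$-matrices to inequalities for Jordan blocks.

**Theorem 3.4.** *Let $\varphi_1,\dots,\varphi_n:R^2\to R$ satisfy*

$$
\varphi_i(\lambda s,\lambda t)=\lambda^2\varphi_i(s,t)\quad(\lambda\in R),\qquad \varphi_i(s,t)\ge\varphi_i(s,0)\quad(st\ge0). \tag{5}
$$

*Then the following are equivalent.*

*(a) $\sum_i\varphi_i(u_i,(Au)_i)\ge0$ for every $u\in R^n$ and every $P_0$-matrix $A$ with $\|A\|\le1$.*

*(b) $\sum_j\varphi_{\pi(j)}(t_j,-t_{j-1})\ge0$ for every permutation $\pi$ of $L$ and all $t_1,\dots,t_n\ge0$, where $t_0=0$.*

*Proof.* Statement (b) is a special case of (a), with $A$ permutation similar to $-J$.

Assume (b), and fix $A$ and $u$. Use the numbering of Theorem 3.2, and put

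$$
a_i=|u_i|,\qquad b_i=|w_i|,\qquad G_j=\sum_{i\le j}(a_i^2-b_i^2).
$$

By (4), $b_j^2\le G_{j-1}$. By (5), $\varphi_i(u_i,(Au)_i)\ge\varphi_i(a_i,-b_i)$.

A *chain* is a list of indices $i_1<\dots<i_m$ with values $t_1,\dots,t_m\ge0$. Its *cost* is $\sum_l\varphi_{i_l}(t_l,-t_{l-1})$ and its *mass* is $t_m^2$. Every chain has nonnegative cost: place the omitted indices first, give them the value zero, and apply (b).

We claim that for each $j$ there is a finite family of chains in $\{1,\dots,j\}$ with total mass $G_j$ and total cost $\sum_{i\le j}\varphi_i(a_i,-b_i)$. For $j=0$ take the empty family. Suppose that the family for $j-1$ has been constructed.

If $b_j=0$, add the chain consisting of the index $j$ with value $a_j$.

If $b_j>0$, let $p=b_j^2/G_{j-1}\in(0,1]$. Replace every chain by two copies, with values multiplied by $\sqrt{1-p}$ and by $\sqrt p$. This preserves total cost and total mass, and the second copies have total mass $b_j^2$. If a second copy has last value $t$, append to it the index $j$ with value $ta_j/b_j$. Its cost changes by $(t/b_j)^2\varphi_j(a_j,-b_j)$ and its mass by $(t/b_j)^2(a_j^2-b_j^2)$. The factors $(t/b_j)^2$ sum to one, so the claim holds for $j$.

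For $j=n$ the claim gives $\sum_i\varphi_i(a_i,-b_i)\ge0$, and (a) follows. □

It remains to solve the extremal problem for the Jordan block.

**Lemma 3.5.** *Let $\varepsilon>0$, $\tau\ge0$ and $c_j=t_j(\varepsilon t_j-t_{j-1})$, where $t_0=0$. The inequality $\sum_{j=1}^nh_\tau(c_j)\ge0$ holds for all $t\ge0$ if and only if $1+\tau\ge K_n(\varepsilon)$.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. When $\varepsilon=\cos\theta$, write $s_j=\sin j\theta$, so that

$$
s_{j+1}-\varepsilon s_j=\varepsilon s_j-s_{j-1}=\sin\theta\cos j\theta. \tag{6}
$$

If $s_1,\dots,s_m>0$, comparison of coefficients gives

$$
2\sum_{j=1}^mc_j=\frac{s_{m+1}}{s_m}t_m^2+\sum_{j=2}^m\frac{(s_jt_{j-1}-s_{j-1}t_j)^2}{s_{j-1}s_j}. \tag{7}
$$

Taking $m=n$ and $\theta=\pi/(n+1)$ shows that $\sum_j c_j\ge0$ for $\varepsilon=\cos\frac{\pi}{n+1}$, and hence for all larger $\varepsilon$. This proves the lemma in that range.

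Now let $\pi/(n+1)<\theta<\pi/2$. Take $k$ as in (2), and put

$$
\rho=s_k/s_{k+1},\qquad K=K_n(\varepsilon)=\rho^2\varepsilon^{-2(n-2k)} .
$$

We have $1\le k\le n/2$ and $k\theta\le\pi/2<(k+1)\theta<\pi$. Thus $\rho\ge\varepsilon$ by (6), which gives $K\ge1$ if $n>2k$. If $n=2k$, then $\pi-(k+1)\theta<k\theta$, so $\rho>1$ and again $K\ge1$.

Besides (7) with $m=k$, we use the identities

$$
2\varepsilon c_j=\varepsilon^2t_j^2-t_{j-1}^2+(t_{j-1}-\varepsilon t_j)^2, \tag{8}
$$

$$
2\sum_{j=n-k+1}^nc_j=-\rho\,t_{n-k}^2+\sum_{l=1}^k\frac{(s_lt_{n-l}-s_{l+1}t_{n-l+1})^2}{s_ls_{l+1}}. \tag{9}
$$

Define multipliers

$$
\gamma_j=\begin{cases}K,& j\le k,\\ \rho\,\varepsilon^{-1-2(n-k-j)},& k<j\le n-k,\\ 1,& j>n-k.\end{cases}
$$

The middle multipliers lie between $\rho/\varepsilon$ and $K\varepsilon/\rho$. Hence $1\le\gamma_j\le K$ for all $j$, and so $h_{K-1}(c_j)\ge\gamma_jc_j$. We apply (7), (8) and (9) to the three ranges. The middle sum telescopes, and we get

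$$
2\sum_{j=1}^n\gamma_jc_j\ \ge\ \frac K\rho t_k^2+\Big(\rho\,t_{n-k}^2-\frac K\rho t_k^2\Big)-\rho\,t_{n-k}^2=0 .
$$

This proves sufficiency.

For necessity, choose

$$
t_j=s_j\ \ (j\le k),\qquad t_j=s_k\varepsilon^{k-j}\ \ (k<j\le n-k),\qquad t_{n-l+1}=\frac{s_l}{s_{k+1}}t_{n-k}\ \ (1\le l\le k). \tag{10}
$$

All the squares discarded above vanish, so $\sum_j\gamma_jc_j=0$. By (6), the numbers $c_j$ are nonnegative in the first range, zero in the second and nonpositive in the third. Therefore $\sum_jh_{K-1}(c_j)=0$. Since $c_1>0$, the sum $\sum_jh_\tau(c_j)$ is negative for every $\tau<K-1$. □

**Theorem 3.6.** *If A1 and A2 hold, then for every $\varepsilon>0$,*

$$
\tau(A+\varepsilon E)\le K_n(\varepsilon)-1,
$$

*with equality for $A=-J$. Thus, for $\beta\ne2$, the pairs $(M+\varepsilon N,N)$ obtained from all $(M,N)$ satisfying A1 and A2 are $P(\tau,\alpha,\beta)$ pairs if and only if $\tau\ge K_n(\varepsilon)-1$.*

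*Proof.* The function $\varphi(s,t)=h_\tau(s(t+\varepsilon s))$ satisfies (5), because $h_\tau$ is increasing and positively homogeneous. With every $\varphi_i=\varphi$, condition (b) of Theorem 3.4 is the inequality of Lemma 3.5. This gives the upper bound.

The numbers $c_j$ of that lemma are the products $t_j((\varepsilon E-J)t)_j$, so equality holds for $A=-J$. The last assertion follows from Lemma 2.8. □

The same computation settles the uniform question at $\beta=2$.

**Corollary 3.7.** *If A1 and A2 hold and $n\ge2$, then $(M,N)$ is a $P(0,\cos\frac{\pi}{n+1},2)$ pair. If $\alpha<\cos\frac{\pi}{n+1}$, then $(-J,E)$ is not a $P(\tau,\alpha,2)$ pair for any $\tau$.*

*Proof.* The first statement is Theorem 3.6 with $\varepsilon=\cos\frac{\pi}{n+1}$. For the second, take $u_j=\sin\frac{j\pi}{n+1}$ and $v=-Ju$. All the products $u_jv_j$ are nonpositive, and by (7) their sum is $-\cos\frac{\pi}{n+1}\,\|u\|^2$. □

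Diagonal rescaling reduces the handicap of a triangular $P$-matrix to zero [7]. It does not remove the worst case, however: it gains at most one in the order.

**Corollary 3.8.** *For $n\ge2$ there is an orthogonal $P_0$-matrix $A$ of order $n$ such that*

$$
1+\tau\big(D_1(A+\varepsilon E)D_2\big)\ge K_{n-1}(\varepsilon)
$$

*for all $\varepsilon>0$ and all positive diagonal $D_1,D_2$.*

*Proof.* Define $Au=(u_n,-u_1,\dots,-u_{n-1})^T$. This matrix is orthogonal, its proper principal minors vanish, and its determinant is one.

Let $\tau=\tau(D_1(A+\varepsilon E)D_2)$ and $d_i=(D_1)_{ii}/(D_2)_{ii}$. Then

$$
\sum_id_i\,h_\tau\big(u_i((A+\varepsilon E)u)_i\big)\ge0\quad\text{for all }u .
$$

Replacing $u$ by $Au$ shifts the products $u_i((A+\varepsilon E)u)_i$ cyclically. Summing over the $n$ shifts gives the same inequality with all $d_i=1$. Now take $u=(t_1,\dots,t_{n-1},0)^T$ and apply Lemma 3.5 in order $n-1$. □

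Theorem 3.4 also applies to the linear systems of path following methods. The homotopy of [1] is

$$
(1-\mu)(Mx+q)-Ny+\mu Ny^{(0)}=0,\qquad x_iy_i=\mu x_i^{(0)}y_i^{(0)}\quad(i\in L).
$$

At $x,y>0$ and $0<\mu<1$, its Newton system reduces to one with matrix $A+D$, where $D=\operatorname{diag}\big(y_i/((1-\mu)x_i)\big)$.

**Corollary 3.9.** *Suppose that A1 and A2 hold.*

*(a) Let $D=\operatorname{diag}(d_i)$ be positive, and put $D_\pi=\operatorname{diag}(d_{\pi(j)})$ for a permutation $\pi$ of $L$. Then*

$$
\|(A+D)^{-1}\|\le\max_\pi\|(D_\pi-J)^{-1}\| .
$$

*(b) Let $\varepsilon>0$, and let $x(q)$ be the $x$-part of the solution of the HLCP with data $(M+\varepsilon N,N,q)$. Then*

$$
\|x(q)-x(q')\|\le\|(\varepsilon E-J)^{-1}\|\,\|N^{-1}(q-q')\| .
$$

*Both bounds are attained.*

*Proof.* (a) Let $1/\sigma$ be the right-hand side, and apply Theorem 3.4 to $\varphi_i(s,t)=(t+d_is)^2-\sigma^2s^2$. Equality holds for a matrix permutation similar to $-J$.

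(b) Let $u=x(q)-x(q')$, $v=(A+\varepsilon E)u$ and $r=N^{-1}(q-q')$. Complementarity gives $u_i(v_i+r_i)\le0$, so $|r_i|\ge|v_i|$ whenever $u_iv_i>0$. Put $1/\sigma=\|(\varepsilon E-J)^{-1}\|$ and

$$
\varphi(s,t)=\begin{cases}(t+\varepsilon s)^2-\sigma^2s^2,& s(t+\varepsilon s)>0,\\ -\sigma^2s^2,&\text{otherwise}.\end{cases}
$$

This function satisfies (5). For $t\ge0$, let $g$ be the componentwise positive part of $(\varepsilon E-J)t$. Since $(\varepsilon E-J)^{-1}$ has nonnegative entries, $0\le t\le(\varepsilon E-J)^{-1}g$. Hence $\|g\|\ge\sigma\|t\|$, which is condition (b) of Theorem 3.4. That theorem now gives $\|r\|\ge\sigma\|u\|$.

For $(M,N)=(-J,E)$, every $x>0$ solves the problem with $q=-(\varepsilon E-J)x$, so the bound is attained. □

We turn from the worst case to a single pair. Below, $f\asymp g$ means that $f/g$ stays between two positive constants as the parameter tends to $0^+$.

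**Theorem 3.10.** *If A1 holds, there is an integer $\nu$ with $0\le\nu\le2n-2$ such that*

$$
1+\tau(A+\varepsilon E)\asymp\varepsilon^{-\nu}.
$$

*Every integer in this range occurs, and $\nu=0$ if and only if $A$ is a $P_*$-matrix.*

*Proof.* Let $B=A+\varepsilon E$. For $i\ne j$ and $S\subseteq L\setminus\{i,j\}$, abbreviate $S\cup\{i\}$ to $Si$, and put

$$
p_S=\det B_{S,S}>0,\qquad m_{Sij}=\det B_{Si,Sj},
$$

with $p_\emptyset=1$. For positive $\Delta=\operatorname{diag}(\delta_l)$, let $W=\Delta^{1/2}(B+\Delta)^{-1}\Delta^{1/2}$. By Lemma 2.3 with $D=\Delta^{-1/2}$, the number $\sup_\Delta\|W\|^2$ lies between $(1+\tau(B))/4$ and $1+\tau(B)$.

By Cramer's rule, the diagonal entries of $W$ lie in $(0,1)$, and for $i\ne j$,

$$
W_{ij}=\frac{\sqrt{\delta_i\delta_j}\,\sum_S\pm\,\omega_S\,m_{Sij}}{\sum_S\omega_S\,(p_{Sij}+\delta_ip_{Sj}+\delta_jp_{Si}+\delta_i\delta_jp_S)},\qquad \omega_S=\prod_{l\notin Sij}\delta_l .
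$$

It follows that

$$
\sup_\Delta|W_{ij}|=\max_S\frac{|m_{Sij}|}{2\big(\sqrt{p_Sp_{Sij}}+\sqrt{p_{Si}p_{Sj}}\big)} .
$$

Indeed, the arithmetic-geometric mean inequality gives the upper bound. For a given $S$ it is an equality at suitable $\delta_i,\delta_j$. The term $S$ dominates both sums when $\delta_l\to0$ on $S$ and $\delta_l\to\infty$ outside $Sij$.

Consequently, up to factors depending only on $n$, the number $1+\tau(B)$ equals

$$
f(\varepsilon)=1+\sum_{i\ne j}\sum_S\frac{m_{Sij}^2}{p_Sp_{Sij}+p_{Si}p_{Sj}} .
$$

This is a rational function of $\varepsilon$ with $f\ge1$. Hence $f\asymp\varepsilon^{-\nu}$ for an integer $\nu\ge0$. Theorem 3.6 and Remark 2.9 give $\nu\le2n-2$.

To see which values occur, let $B=\operatorname{diag}(d_l)-(J_m\oplus0)$ with all $d_l>0$ and $1\le m\le n$. The nonzero terms of the sum are

$$
\Big(2d_id_j\prod_{j<l<i}d_l^2\Big)^{-1},\qquad 1\le j<i\le m .
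$$

Taking every $d_l=\varepsilon$ gives $\nu=2m-2$. For $m\ge2$, changing $d_1$ to $1+\varepsilon$ gives $\nu=2m-3$.

Finally, if $A$ is a $P_*$-matrix, then $\tau(A+\varepsilon E)\le\tau(A)$ because $h_\tau$ is increasing. Conversely, if $\tau(A+\varepsilon E)$ stays bounded, letting $\varepsilon\to0$ shows that $A$ is a $P_*$-matrix. □

**Theorem 3.11.** *Let $N$ be invertible and $A=N^{-1}M$. Let $\tau_2(\alpha)\in[0,\infty]$ be the least $\tau$ for which $(M,N)$ is a $P(\tau,\alpha,2)$ pair. Then $\tau_2(\alpha)$ is finite for all $\alpha>0$ if and only if $A$ is column sufficient. If $A$ is column sufficient but not a $P_*$-matrix, then $\tau_2(\alpha)\asymp1/\alpha$ and $\nu=1$.*

*Proof.* Suppose that $\tau_2(\alpha)$ is always finite, and that $u_i(Au)_i\le0$ for all $i$. Then $u^TAu\ge-\alpha\|u\|^2$ for every $\alpha>0$, so all the products vanish.

Conversely, let $A$ be column sufficient and let $U=\{(u,Au):u\in R^n\}$. Take $z=(u,v)\in U$ and put $p=\sum_i(u_iv_i)_+$. For each $i$ with $u_iv_i>0$, replace whichever of $u_i,v_i$ is smaller in modulus by zero. This moves $z$ by at most $\sqrt p$, into one of the finitely many orthants $O$ on which all the products are nonpositive.

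Let $z'=(u',v')$ be the projection of $z$ onto the cone $U\cap O$. Then $\|z'\|\le\|z\|$, and Lemma 2.4 gives $\|z-z'\|\le c\sqrt p$ with $c$ depending only on $A$. Column sufficiency gives $u'^Tv'=0$. Therefore, with $c'=c\sqrt{1+\|A\|^2}$,

$$
|u^Tv|\le\tfrac12\|z+z'\|\,\|z-z'\|\le c'\|u\|\sqrt p\le\alpha\|u\|^2+\frac{c'^2}{4\alpha}\,p .
$$

Hence $\tau_2(\alpha)\le c'^2/(4\alpha)$.

A column sufficient matrix is a $P_0$-matrix by Lemma 2.1. Moreover, $h_\tau(s+t)\ge h_\tau(s)+t$ for $t\ge0$, so $\tau(A+\alpha E)\le\tau_2(\alpha)$. If $A$ is not a $P_*$-matrix, Theorem 3.10 gives $\nu\ge1$, and both remaining claims follow. □

We close with three examples.

**Example 3.1** Let $n=3$ and $\varepsilon=1/2$, so that $k=1$ and $K_3=4$. The vector (10) is proportional to $(1,2,2)^T$. Its products under $\varepsilon E-J$ are $\frac12,\,0,\,-2$, so $\tau=3$ is necessary. By Theorem 3.6, $\tau=3$ suffices for $A+\frac12E$ whenever $A$ is a $P_0$-matrix of order three with $\|A\|\le1$.

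**Example 3.2** Let $n=6$ and $\varepsilon=\sqrt3/2$, so that $k=3$ and $K_6=4/3$. The vector (10) is proportional to $(1,\sqrt3,2,4/\sqrt3,2,2/\sqrt3)^T$, and its products are

$$
\frac{\sqrt3}2,\quad\frac{\sqrt3}2,\quad0,\quad0,\quad-\frac2{\sqrt3},\quad-\frac2{\sqrt3}.
$$

Here both the positive and the negative part involve more than one index.

**Example 3.3** Let $N=E$ and $M=\begin{pmatrix}1&0\\-1&0\end{pmatrix}$. This matrix is column sufficient. For $\beta=2$, inequality (1) is equivalent to $(1+\tau)u_1^2-u_1u_2+\alpha u_2^2\ge0$ for all $u$. Hence $\tau_2(\alpha)=\big(\frac1{4\alpha}-1\big)_+$, in agreement with Theorem 3.11.

| $\varepsilon$ | $n=2$ | $n=3$ | $n=6$ | $n=10$ |
|---|---|---|---|---|
| $1/10$ | $25$ | $2500$ | $2.5\cdot10^{9}$ | $2.5\cdot10^{17}$ |
| $1/2$ | $1$ | $4$ | $256$ | $65536$ |
| $1/\sqrt2$ | $1$ | $1$ | $8$ | $128$ |
| $\sqrt3/2$ | $1$ | $1$ | $4/3$ | $1024/243$ |

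TABLE 1. Exact values of $K_n(\varepsilon)$
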